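\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dep}{dep}
\newcommand{\Oad}{\mathcal O}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}

\title{The noise threshold for recovering concavities in
advection--diffusion problems from one measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurate one boundary measurement must be in order to see into a concavity of an absorbing obstacle. The state solves a stationary advection--diffusion equation with smooth coefficients, a drift of any size and a positive Dirichlet input. In the plane, let $\delta(x)$ be the least change in the measured flux with which a connected obstacle can cover a point $x$ outside the true one. We prove that $\log(1/\delta(x))\asymp1/h(x)$ when $h(x)$ is small, where $h(x)$ is the harmonic measure of the measurement boundary seen from $x$. The true obstacle is assumed to satisfy John-type and Dini conditions. These admit all Lipschitz Jordan domains and hold uniformly for straight slots of vanishing width. No smoothness is imposed on the competing obstacle. In every dimension $d\ge2$, we prove that the region behind a smooth tubular channel of large aspect ratio $n$ can be changed arbitrarily while the flux changes by at most $\exp(-e^{cn})$, provided that the channel wall receives an exponentially small smooth correction. The double exponential is optimal among obstacles with a corkscrew condition. These estimates carry over to the cost functional of the coupled complex boundary method.

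\medskip
\textit{Keywords:} advection--diffusion, geometric inverse problem, concavities, harmonic measure, optimal stability, coupled complex boundary method

\medskip
\textit{MSC:} 35R30, 35R25, 30C85, 49Q10
\end{abstract}

\section{Introduction}

A stationary advection--diffusion equation describes a dissolved substance that spreads while a flow carries it along. If the flow contains a body that absorbs the substance, the concentration and flux on the outer boundary carry information about the shape of that body. Recovering the shape is a standard geometric inverse problem, often solved by shape optimization.

Such computations find the convex parts of an obstacle much more easily than the concave ones. To improve the recovery of concavities, Cherrat, Afraites and Rabago \cite{CAR} combine the coupled complex boundary method (CCBM) with pointwise bounds on the state, enforced by the alternating direction method of multipliers (ADMM); see also \cite{ECAR}. Their work raises a question that precedes the choice of an algorithm: how much of a concavity is recorded in noisy data at all?

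We answer this question for the following model. A compact obstacle $\omega$ lies in a domain $D\subset\mathbb R^d$. With $\Omega=D\setminus\omega$, $\Gamma=\partial\omega$ and $\Sigma=\partial D$, the concentration $u=u_\omega$ solves
\begin{equation}\label{eq:state}
Lu:=-\dv(\sigma\nabla u)+b\cdot\nabla u=0\ \text{ in }\Omega,\qquad
u=0\ \text{ on }\Gamma,\qquad u=f\ \text{ on }\Sigma .
\end{equation}
The coefficients are smooth, one input $f>0$ is prescribed, and the flux $g_\omega=\sigma\partial_nu_\omega|_\Sigma$ is measured.

The known stability theory concerns the worst case. Logarithmic estimates hold when both obstacles obey a priori regularity bounds \cite{ABRV,AR,BV,Ro}, and the logarithm cannot be avoided for suitable pairs of obstacles \cite{Al,DR}. These results do not say which parts of a given obstacle are determined at a given noise level. Moreover, their a priori bounds degenerate as a concavity narrows. The closest result on narrow geometries known to us is linear: Trefethen \cite{Tr} shows that analytic continuation along a channel loses digits at an exponential rate. This does not settle the matter for obstacles, since a solution of the linear equation need not be the difference of two states.

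The main novelty of this paper is a two-sided law for individual points near a given obstacle. Let $h$ be harmonic in $\Omega$, with $h=1$ on $\Sigma$ and $h=0$ on $\omega$. For connected planar obstacles, under John-type and Dini conditions on the true one, Theorem~\ref{thm:plane} gives the following.
\begin{quote}
Data with a small error $\delta$ prove that $x\notin\omega$ if $h(x)\ge C/\log(1/\delta)$. They cannot prove it if $h(x)\le c/\log(1/\delta)$.
\end{quote}
The drift and the diffusivity affect only the constants. At depth $\ell$ in a straight slot of width $w$, the number of digits required is therefore comparable to $w^{-1}e^{\pi\ell/w}$. Theorem~\ref{thm:channel} gives a doubly exponential barrier for smooth tubular channels in every dimension. There the competing obstacle is as regular as the true one up to any fixed order, so smoothness bounds do not remove the barrier. The state constraints of \cite{CAR} do not remove it either.

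Our stability estimates adapt the classical methods of harmonic measure and three spheres, surveyed in \cite{ARRV}. Most of the work lies in the converse constructions. In the plane, we shrink the obstacle slightly and seek the competitor as the set where a solution in the enlarged domain is nonpositive. The nonlinear problem then becomes an approximation problem with a sign constraint. The duality between approximation and unique continuation is classical; see \cite{RS} for a quantitative version. The new step is to preserve the sign, which we do by the boundary Harnack principle.

Section~\ref{sec:setting} states the results and relates them to the CCBM. Sections~\ref{sec:stab} and~\ref{sec:instab} prove the two halves of the planar law, Section~\ref{sec:channel} treats channels, and Section~\ref{sec:concl} gives conclusions.

\section{The problem setting}\label{sec:setting}

The letters $c,C,\alpha$ denote positive constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. Unless stated otherwise, constants depend only on $D,\sigma,b,f$ and on the numbers $d_0,M$ introduced below. We write $\|\cdot\|$ for the norm of $L^2(\Sigma)$.

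\subsection{Key assumptions and the visibility problem}

The following assumption is in force throughout.

\begin{assumption}
The domain $D\subset\mathbb R^d$, $d\ge2$, is bounded and has a smooth connected boundary. The scalar $\sigma>0$ and the vector field $b$ are smooth on $\overline D$, and $f>0$ is smooth on $\Sigma$. The number $d_0\in(0,1)$ is so small that $\dist(\cdot,\Sigma)$ is smooth on the collar $\{\dist(\cdot,\Sigma)\le2d_0\}\subset\overline D$.
\end{assumption}

An \emph{obstacle} is a compact set $\omega\subset D$ such that $\dist(\omega,\Sigma)\ge d_0$ and $\Omega$ is connected and regular for the Dirichlet problem. We extend $u_\omega$ by zero. It is then a continuous subsolution in $D$ with $0\le u_\omega\le\max f$. In the collar of width $d_0/2$, each of its derivatives is bounded independently of $\omega$. For $x\in\Omega$, let $B_x$ be the closed ball with center $x$ and radius $\frac12\dist(x,\partial\Omega)$.

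For $d=2$, let $\Oad$ be the class of all connected obstacles of diameter at least $d_0$.

\begin{problem}
Given $\omega\in\Oad$ and $x\in\Omega$, determine the noise threshold
\[
\delta_\omega(x)=\inf\{\|g_{\omega'}-g_\omega\|:\ \omega'\in\Oad,\ x\in\omega'\}.
\]
\end{problem}

Only the true obstacle is subject to further conditions.

\begin{assumption}\label{ass:geo}
The obstacle $\omega\in\Oad$ satisfies the following for some $M\ge1$.
\begin{enumerate}
\item[(i)] We have $\dist(\omega,\Sigma)\ge2d_0$, and there is $z_0\in\omega$ with $\dist(z_0,\Omega)\ge2d_0$. Every $z\in\omega$ is joined to $z_0$ by a curve in $\omega$ whose points $y$ satisfy $\dist(y,\Omega)\ge|y-z|/M$.
\item[(ii)] Any $y,z\in\Omega$ are joined by a curve in $\Omega$ of diameter at most $M|y-z|$.
\item[(iii)] $\int_0^1\max_{\{h=s\}}|\nabla h|^{-1}\,ds\le M$.
\end{enumerate}
\end{assumption}

The John condition (i) and the bounded turning condition (ii) exclude thin parts of the obstacle, but allow thin concavities. By Koebe's theorem, (iii) is a Dini condition on $s\mapsto\max_{\{h=s\}}\dist(\cdot,\Gamma)$. For a Lipschitz Jordan domain this function is $O(s^\alpha)$, and all three conditions hold with suitable $d_0$ and $M$.

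Besides the maximum principle and the Harnack, Hopf and Schauder estimates \cite{GT}, we use two standard facts about uniformly elliptic operators.
\begin{enumerate}
\item[(E1)] Consider an operator in divergence form with bounded measurable coefficients and no zeroth-order term. Let $v\ge0$ be a continuous subsolution in $B(z,r)$, $r\le C$. Suppose that $v$ vanishes on a subset of $\overline B(z,r/2)$ that is a ball of radius $\kappa r$ or, if $d=2$, a continuum of diameter at least $\kappa r$. Then $v\le(1-c_\kappa)\sup v$ in $B(z,r/2)$. Iteration over scales gives H\"older decay. See \cite[Ch.~8]{GT} and \cite[Ch.~6]{HKM}.
\item[(E2)] Let $\LL$ have smooth coefficients on a bounded domain $O$, let $B\subset O$ be a ball, and let $O'\Subset O$. Then
\[
\|v\|_{L^2(O')}\le C\bigl(\|v\|_{L^2(B)}+\|\LL v\|_{L^2(O)}\bigr)^{\vartheta}
\bigl(\|v\|_{L^2(O)}+\|\LL v\|_{L^2(O)}\bigr)^{1-\vartheta}.
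\]
Here $C$ and $\vartheta\in(0,1)$ depend only on the sets, the ellipticity and the bounds for the coefficients. An analogous H\"older estimate holds with Cauchy data on a smooth boundary portion in place of $B$. See \cite{ARRV,LRL}.
\end{enumerate}

\subsection{Main results}

\begin{theorem}[The planar threshold]\label{thm:plane}
Let $d=2$ and $\omega\in\Oad$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:geo}(iii), $\delta_\omega(x)\ge\exp(-C/h(x))$ for every $x\in\Omega$.
\item[(b)] Under Assumption~\ref{ass:geo}(i)--(iii), there is a constant $t_0>0$ with the following property. For every $x\in\Omega$ with $h(x)\le t_0$, there is $\omega'\in\Oad$ with smooth boundary such that
\[
B_x\subset\omega',\qquad \|g_{\omega'}-g_\omega\|\le\exp(-c/h(x)).
\]
Consequently, $\log(1/\delta_\omega(x))\asymp1/h(x)\asymp1/u_\omega(x)$ at these points.
\end{enumerate}
For the Laplace equation, condition (iii) may be omitted from both parts.
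\end{theorem}

\begin{remark}
By (a), every obstacle in $\Oad$ that fits the data to within a small error $\delta$ lies in $\{h\le C/\log(1/\delta)\}$. By (b), if $0<h(x)\le c/\log(1/\delta)$, then the same noisy data are compatible with $x$ being free and with $B_x$ being covered. No algorithm can decide between these cases. We claim no uniform curvature bound for $\omega'$.
\end{remark}

\begin{remark}[Corners and slots]
For a nonconvex polygon, let $\phi<\pi$ be the smallest angle measured in $\Omega$. Then $\dist(\cdot,\omega)\le Ch^{\phi/\pi}$, and the reverse inequality holds on the bisector near that corner. Hence the largest distance by which a $\delta$-consistent obstacle protrudes from $\omega$ is comparable to $(\log(1/\delta))^{-\phi/\pi}$. For the planar L-block of \cite{CAR}, the exponent is exactly $1/2$.

Next, let $\omega$ be the square $[-1,1]^2$ with the slot $(-w/2,w/2)\times(0,1]$ removed. Conditions (i) and (ii) hold uniformly as $w\to0$. So does (iii), because $\dist(\cdot,\Gamma)\le Ch+\min\{w,Ce^{C/w}h^{1/2}\}$ in $\Omega$. At the center of the mouth $h\asymp w$, and separation of variables gives $h(x)\asymp we^{-\pi\ell/w}$ on the axis at depth $\ell\le1-w$. Thus, uniformly for small $w$,
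\[
\log\log\frac1{\delta_\omega(x)}=\frac{\pi\ell}{w}+\log\frac1w+O(1).
\]
\end{remark}

Now let $d\ge2$, and set $Y=\{(y,z)\in\mathbb R^{d-1}\times\mathbb R:|y|<2,\ |z|<n\}$. Fix constants $M_1,M_2,\dots$. A \emph{channel} of $\omega$, of width $w\in(0,1]$ and aspect ratio $n$, is a smooth embedding $\Psi:\overline Y\to\{x\in D:\dist(x,\Sigma)>d_0\}$ with these properties:
\begin{itemize}
\item $|D^j\Psi|\le M_jw$ for $j\ge1$, and $|(D\Psi)^{-1}|\le M_1/w$;
\item $\Psi(y,z)\in\Omega$ if and only if $|y|<1$;
\item $\Omega\setminus\Psi(Y)$ is the union of two disjoint relatively closed sets. The \emph{outer part} contains the collar of width $d_0$ and the entrance $z=-n$. The \emph{chamber} contains the exit $z=n$.
\end{itemize}
The channel may bend and twist. Neither the outer part nor the chamber has to be smooth.

\begin{theorem}[A channel hides its chamber]\label{thm:channel}
For every integer $k\ge1$ there are $c,n_0>0$, depending also on $k$ and $(M_j)$ but not on $w$, with the following property. Let two obstacles $\omega,\omega_1$ have the same channel, of aspect ratio $n\ge n_0$, and the same outer part. Then there is $\eta\in C_c^\infty(S^{d-2}\times(-n,n))$ such that the obstacle $\omega'$, obtained from $\omega_1$ by moving the wall $|y|=1$ to $|y|=1+\eta$, satisfies
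\[
\|\eta\|_{C^k}\le e^{-cn},\qquad \|g_{\omega'}-g_\omega\|\le\exp(-e^{cn}).
\]
\end{theorem}

Without the correction $\eta$, the maximum principle gives only the bound $Ce^{-cn}$. To state the converse, let $\dep(x)$ be the infimum of $1+\int_\gamma ds/\dist(\cdot,\partial\Omega)$ over the curves $\gamma\subset\Omega$ that join $\{\dist(\cdot,\Sigma)=d_0/2\}$ to $x$. We say that $\omega'$ satisfies the \emph{corkscrew condition} if $\omega'\cap B(z,r)$ contains a ball of radius $r/M$ whenever $z\in\omega'$ and $r\le d_0$.

\begin{proposition}\label{prop:lower}
Let $\omega$ be any obstacle and $x\in\Omega$. If an obstacle $\omega'$ satisfies the corkscrew condition and meets $B_x$, then $\|g_{\omega'}-g_\omega\|\ge\exp(-e^{C\dep(x)})$.
\end{proposition}

Passing through a channel adds $O(n)$ to the depth, and the correction $\eta$ changes a corkscrew constant by a bounded factor. The double exponential in Theorem~\ref{thm:channel} is therefore optimal whenever $\omega_1$ satisfies the corkscrew condition and covers a point of $\Omega$ of depth $O(n)$.

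\subsection{The coupled complex boundary value problem}

For the data $(f,g)=(f,g_\omega)$ and a trial obstacle $\omega'$, the CCBM state $\mathsf u$ and cost $J$ are defined by
\[
L\mathsf u=0\text{ in }D\setminus\omega',\quad \mathsf u=0\text{ on }\omega',\quad
\sigma\partial_n\mathsf u+i\mathsf u=g+if\text{ on }\Sigma,\qquad
J(\omega')=\tfrac12\int_D|\Im\mathsf u|^2 .
\]

\begin{proposition}\label{prop:ccbm}
Suppose that $\omega'\in\Oad$, or that the obstacle $\omega'$ contains a ball of radius $d_0/M$. Put $\delta=\|g_{\omega'}-g\|$. Then $\mathsf u$ exists and is unique, and
\[
c\,\delta^8\le J(\omega')\le C\delta,\qquad |\mathsf u-u_{\omega'}|\le C\delta^{1/2}.
\]
\end{proposition}

\begin{proof}
The function $v=\mathsf u-u_{\omega'}$ satisfies $\sigma\partial_nv+iv=g-g_{\omega'}$ on $\Sigma$. Its modulus attains its maximum $E$ at some $y\in\Sigma$. Choose $\phi$ with $e^{i\phi}v(y)=E$, and let $u_0$ be the state for $\omega'$ with input $1$. Then $\Re(e^{i\phi}v)\le Eu_0$, with equality at $y$. By (E1) and the Harnack and Hopf estimates, $\sigma\partial_nu_0\ge c$. Hence
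\[
cE\le\sigma\partial_n\Re(e^{i\phi}v)(y)\le\max_\Sigma|g-g_{\omega'}|.
\]
The same argument gives uniqueness, and existence follows from the Fredholm alternative. All derivatives of $g-g_{\omega'}$ are bounded, so interpolation gives $E\le C\delta^{1/2}$ and $J\le C\delta$.

All derivatives of $v$ are bounded near $\Sigma$ as well. Interpolation there gives $\|\Im v\|_{C^1}\le CJ^{1/4}$. Since $\Re v=-\sigma\partial_n\Im v$ on $\Sigma$, we have $|\Re v|\le CJ^{1/4}$ everywhere, and so $\|\Re v\|_{C^1}\le CJ^{1/8}$ near $\Sigma$. The boundary condition now gives $\delta\le CJ^{1/8}$.
\end{proof}

Thus $\log(1/J)\asymp\log(1/\delta)$ for small $\delta$, and for such obstacles our estimates also hold with $J$ as the misfit. For small $\delta$, the maximum principle also gives $0\le\Re\mathsf u\le\frac32\max f$. Our competitors therefore satisfy the state constraints used in the ADMM experiments of \cite{CAR}.

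\section{Stability analysis in the plane}\label{sec:stab}

In this section and the next, $d=2$ and $u=u_\omega$.

\subsection{Divergence form and conformal coordinates}

Let $\varrho$ solve $\dv(\sigma\nabla\varrho+b\varrho)=0$ in $D$ with $\varrho=1$ on $\Sigma$. It exists and is positive, because $L$ and its adjoint have the same positive principal eigenvalue. Since $D$ is simply connected, $\sigma\nabla\varrho+b\varrho=(-\partial_2\psi,\partial_1\psi)$ for a smooth $\psi$. Then
\[
\varrho Lv=-\dv(A\nabla v),\qquad
A=\begin{pmatrix}\varrho\sigma&-\psi\\ \psi&\varrho\sigma\end{pmatrix}.
\]
We call $\dv(A^{\top}\nabla q)=0$ the adjoint equation. Both equations have the form $\Delta v=\tilde b\cdot\nabla v$ with $|\tilde b|\le C$.

For any obstacle in $\Oad$, the function $h$ and its conjugate map $\Omega$ conformally onto a cylinder with coordinate $\zeta=s+i\theta$, where $s=h\in(0,1)$ and $\theta$ is periodic. Let $Z$ be the inverse map. By (E1) and Hopf's lemma, $h$ is uniformly H\"older continuous, $|\nabla h|\asymp1$ on $\Sigma$, and $h\le1-c$ outside the collar of width $d_0$. In particular, the period is comparable to $1$. Koebe's theorem gives
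\begin{equation}\label{eq:koebe}
|Z'(\zeta)|\asymp\frac{\dist(Z(\zeta),\partial\Omega)}{\min\{s,1-s\}} .
\end{equation}
We identify functions with their pullbacks to the cylinder. Since $A$ commutes with rotations, the two equations keep their divergence form there, with matrices $A\circ Z$ and $A^\top\circ Z$. Their ellipticity constants do not depend on the obstacle.

\begin{lemma}\label{lem:comp}
Under Assumption~\ref{ass:geo}(iii), $u\asymp h$.
\end{lemma}

\begin{proof}
Let $\kappa(s)=\sup|\tilde b|\,\max_{\{h=s\}}|\nabla h|^{-1}$. Define $\varphi_\pm$ by $\varphi_\pm(0)=0$ and $\varphi_\pm'(s)=\exp(\mp\int_0^s\kappa)$. Then $\varphi_\pm(s)\asymp s$. The identity
\[
(\Delta-\tilde b\cdot\nabla)\varphi(h)=\varphi''|\nabla h|^2-\varphi'\,\tilde b\cdot\nabla h
\]
shows that $\varphi_+(h)$ is a supersolution and $\varphi_-(h)$ is a subsolution. Hence $c\varphi_-(h)\le u\le C\varphi_+(h)$.
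\end{proof}

This is our only use of (iii). For the Laplace equation, $u\asymp h$ follows directly from the maximum principle.

\begin{lemma}\label{lem:lines}
Let $v$ solve either equation for $s_1<s<s_2$ and be $C^1$ on the closed cylinder. For $p\in\{1,\infty\}$, put $N_p(s)=\|\nabla_\zeta v(s,\cdot)\|_{L^p}$. Then
\[
N_p(s)\le C\,N_p(s_1)^{\frac{s_2-s}{s_2-s_1}}N_p(s_2)^{\frac{s-s_1}{s_2-s_1}} .
\]
\end{lemma}

\begin{proof}
We use the similarity principle of Bers and Vekua. In the physical variable, $|\partial_{\bar z}v_z|\le C|v_z|$. Let $\Theta$ be the Cauchy transform of $\partial_{\bar z}v_z/v_z$, extended by zero where it is undefined. Then $\Theta$ is continuous, $|\Theta|\le C$, and $e^{-\Theta}v_z$ is holomorphic. Thus $e^{-\Theta\circ Z}\partial_\zeta v$ is holomorphic on the cylinder, with modulus comparable to $|\nabla_\zeta v|$. Apply the convexity theorems of Hadamard and Hardy to this function.
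\end{proof}

\subsection{Proof of Theorem~\ref{thm:plane}(a)}

Let $x\in\omega'\in\Oad$, $u'=u_{\omega'}$ and $v=u-u'$. Let $t=\max_{\omega'}h$ be attained at $y_0=Z(\zeta_0)$, so that $h(x)\le t\le1-c$. Suppose that $\|g_{\omega'}-g_\omega\|\le e^{-N}$ with $N\ge1$. It suffices to prove $N\le C/t$.

The function $v$ is a solution in $\{h>t\}$ and vanishes on $\Sigma$. Interpolation gives $|\nabla_\zeta v|\le Ce^{-N/2}$ on $\Sigma$. Put
\[
E=\max_{\{h\ge t\}}|v|=\max_{\{h=t\}}|v|\ge u(y_0)\ge ct .
\]
Let $\eps>0$ be small and $s_1=(1+\eps)t$. The interior gradient estimate and Koebe's theorem give $|\nabla_\zeta v|\le CE/(\eps t)$ on $\{s=s_1\}$. Since $E/(\eps t)\ge c$, Lemma~\ref{lem:lines} yields
\[
|\nabla_\zeta v|\le\frac{CE}{\eps t}\,e^{-N(s-s_1)/2}\qquad(s_1\le s\le1).
\]
Integrating from $s=1$, we find $|v|\le C_1E/(\eps tN)$ on $\{h\ge s_1\}$.

Assume that $N\ge C_1/(\eps^2t)$. Then $|v|\le\eps E$ on $\{h\ge s_1\}$, and so $u'\le Ct+\eps E$ on $\{h=s_1\}$. As $u'$ is a subsolution in $D$, the same bound holds throughout $\{h\le s_1\}$. Thus $E\le Ct+\eps E$, which gives $E\le Ct$. In particular, $u'\le Ct$ on $\{h\le2t\}$.

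For a small fixed $c$, the image of the disc $|\zeta-\zeta_0|<ct$ has diameter less than $d_0$. The continuum $\omega'$ therefore joins its center to its boundary. By (E1), $u'(y_1)\le C\eps^\alpha t$ at $y_1=Z(\zeta_0+\eps t)$. Hence
\[
ct\le u(y_1)\le u'(y_1)+\eps E\le C(\eps^\alpha+\eps)t .
\]
This is false for a sufficiently small fixed $\eps$. Therefore $N<C_1/(\eps^2t)$. \qed

\section{Instability analysis in the plane}\label{sec:instab}

We now assume all of Assumption~\ref{ass:geo}. On the cylinder, put $I_r(\theta)=(\theta-r,\theta+r)$, $Q_r(\theta)=(0,r)\times I_r(\theta)$ and $p_r(\theta)=r+i\theta$. We regard $I_r$ as the bottom side of $Q_r$.

We need the boundary estimates of \cite{CFMS,JK}; for nonsymmetric matrices see \cite[Sec.~1]{KKPT}. Let $r$ be less than a small fixed constant. Let $q$ and $V>0$ solve the same one of our two equations in $Q_{4r}$ and vanish on $I_{4r}$. Then the following hold.
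\begin{enumerate}
\item[(B1)] In $Q_r$, we have $|q|\le C(s/r)^\alpha r^{-2}\int_{Q_{2r}}|q|$ and $V\le C(s/r)^\alpha V(p_r)$.
\item[(B2)] $\sup_{Q_r}|q/V|+r^\alpha[q/V]_{C^\alpha(Q_r)}\le C\,V(p_r)^{-1}\sup_{Q_{2r}}|q|$.
\item[(B3)] The conormal flux of $V$ through $I_r$ is comparable to $V(p_r)$. The Green function of the cylinder with pole $p_r$ is comparable to $1$ on $|\zeta-p_r|=r/4$.
\item[(B4)] The elliptic measure of $I_r(\theta)$ in $Q_r(\theta)$ is at least $c$ at $p_s(\theta)$ for $s\le r/2$.
\end{enumerate}
We also use a consequence of Beurling's projection theorem \cite[Sec.~3.8]{La}. If $\varphi$ is conformal on the unit disc and $\gamma$ is a curve in the disc, then
\begin{equation}\label{eq:beurling}
\diam\varphi(\gamma)\ge c\,|\varphi'(0)|\,(\diam\gamma)^2 .
\end{equation}

\subsection{Shrinking the obstacle}

We first remove a layer of $\omega$ whose effect on the state is evenly spread at the conformal scale $t$. For an obstacle $K$, we write $h_K$ for its function $h$.

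\begin{lemma}\label{lem:retreat}
For every sufficiently small $t>0$ there are an obstacle $K\in\Oad$, with smooth boundary and contained in the interior of $\omega$, and a number $T\in[4t,Ct]$ such that, with $m=u_K-u$,
\begin{equation}\label{eq:retreat}
h_K\le h+T/4\ \text{ and }\ 0\le m\le CT\ \text{ in }D,\qquad m\ge cT\ \text{ on }\{h_K=T\}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: construction.} Put $e(z)=\dist(z,\Omega)$ and $\rho(z)=\dist(z,\{h\ge t\})$. For small $t$, the set $\{h\ge t\}$ contains the collar of width $d_0$. Let $\eps=\min\{1/(5M),d_0/\diam D\}$, and let $K_0$ be the component of $\{z\in\omega:e(z)\ge\eps\rho(z)\}$ that contains $B(z_0,d_0)$. We claim that
\begin{equation}\label{eq:near}
\dist(z,K_0)\le\rho(z)/4\qquad(z\in\omega).
\end{equation}
This is clear if $|z-z_0|\le\rho(z)/4$. Otherwise, consider the curve in Assumption~\ref{ass:geo}(i) after its last exit from $B(z,\rho(z)/4)$. Its points $y$ satisfy $\rho(y)\le5|y-z|\le5Me(y)$, so they lie in $K_0$.

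The compact set $\mathcal N=\{z\in\overline D:e(z)\le\eps\rho(z)/2\}$ contains $\overline\Omega$ and misses $K_0$. It is connected, because a shortest segment from any of its points to $\overline\Omega$ stays in $\mathcal N$. Hence $\mathcal N$ also misses the set $K_1$ obtained by filling the holes of $K_0$. We take $K=\{h_{K_1}\le\tau\}$, with $\tau>0$ so small that $K\cap\mathcal N=\emptyset$.

\emph{Step 2: upper bounds.} The function $m\ge0$ is a solution in $\Omega$ and vanishes on $\Sigma$. It therefore attains its maximum at some $z\in\omega$. We have $u\le Ct$ in $B(z,\rho(z))$. By \eqref{eq:near} and (E1),
\[
m(z)=u_K(z)\le(1-c)\sup_{B(z,\rho(z))}u_K\le(1-c)\bigl(Ct+m(z)\bigr).
\]
Thus $m\le Ct$. The same argument for the Laplacian gives $0\le h_K-h\le C_1t$ with $C_1\ge1$. Set $T=4C_1t$.

\emph{Step 3: lower bound.} We use the coordinates of $\Omega$. Fix $\theta$, and put $Q=Q_{t/2}(\theta)$, $y=Z(p_{t/4}(\theta))$ and $r=\dist(y,\Gamma)$.

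By Assumption~\ref{ass:geo}(ii), any $z\in Z(Q)$ is joined to $\{h\ge t\}$ by a curve in $\Omega$ of diameter at most $M\rho(z)$. Its preimage has an initial arc in $Q_{2t}(\theta)$ of diameter at least $t/2$. Transferring \eqref{eq:beurling} to this rectangle and using \eqref{eq:koebe}, we obtain $\rho(z)\ge\kappa r$ for a constant $\kappa>0$. It follows that the $\eps\kappa r/4$-neighborhood of $Z(Q)$ lies in $D\cap\mathcal N$. In particular, $u_K$ is a positive solution there.

Let $\varphi_1$ be the elliptic measure of the bottom of $Q$, viewed as a function on $Z(Q)$. By (B4), $\varphi_1(y)\ge c$. Let $\Lambda$ be large. If $\Lambda r\le d_0$, let $O$ be the component of $Z(Q)\cap B(y,\Lambda r)$ containing $y$, and let $\varphi_2$ be the elliptic measure of $\Omega\cap\partial B(y,\Lambda r)$ in $\Omega\cap B(y,\Lambda r)$. By (E1), $\varphi_2(y)\le C\Lambda^{-\alpha}$. If $\Lambda r>d_0$, take $O=Z(Q)$ and $\varphi_2=0$. Fix $\Lambda$ so that $\varphi_1(y)-\varphi_2(y)\ge c$.

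In both cases $O$ is connected and $\diam O\le Cr$. Harnack's inequality in the neighborhood found above gives $u_K\ge cu_K(y)\ge c_1t$ on $\overline O$. Thus $m\ge c_1t$ on $\partial O\cap\Gamma$. On the rest of $\partial O$, we have $m\ge0\ge\varphi_1-\varphi_2$. The maximum principle gives $m\ge c_1t(\varphi_1-\varphi_2)$ in $O$, and so $m(y)\ge ct$.

Since $\theta$ was arbitrary, Harnack's inequality on the cylinder gives $m\ge ct$ on $\{t/4\le h\le T\}$. This set contains $\{h_K=T\}$.
\end{proof}

\subsection{Approximation with a sign constraint}

From now on, the coordinates $(s,\theta)$ are those of $D\setminus K$. For a smooth function $\beta$ on $\partial K$, let $H\beta$ be the solution in $D\setminus K$ that equals $\beta$ on $\partial K$ and $0$ on $\Sigma$. For $v$ vanishing on $\Sigma$, put $\Phi v=-\sigma\partial_nv|_\Sigma$.

The next proposition shows that the effect of the shrinking can be undone, to exponential accuracy, by a positive $\beta$ that is large on a prescribed arc.

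\begin{proposition}\label{prop:approx}
For every $\Lambda_*\ge1$ there is $\lambda>0$ such that the following holds for all sufficiently small $t$, depending on $\Lambda_*$. For every arc $I_*=I_T(\theta_*)$ there is a smooth $\beta>0$ with
\[
\beta\ge\Lambda_*T\ \text{ on }I_*,\qquad\|\Phi(H\beta-m)\|<e^{-\lambda/T}.
\]
\end{proposition}

\begin{proof}
Put $R=T/\lambda$ and $\delta=e^{-1/R}$. We shall choose $\lambda$ small, and then take $t$ so small that (B1)--(B3) apply at scales up to $2R$. The constants below do not depend on $\lambda$ or $\Lambda_*$.

\emph{Step 1: duality.} The measure $\mu=\dv(A\nabla u)$ is nonnegative and supported on $\Gamma\subset\{0<s\le T/4\}$. Moreover, $-\dv(A\nabla m)=\mu$ in $D\setminus K$, and $m$ vanishes on both boundary curves.

For $\varphi\in L^2(\Sigma)$, let $q$ be the adjoint solution with $q=\varphi$ on $\Sigma$ and $q=0$ on $\partial K$. Let $d\nu=\varrho\sigma\,\partial_sq(0,\theta)\,d\theta$ be its flux. Green's formula gives
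\[
\int_\Sigma\varphi\,\Phi H\beta=\int\beta\,d\nu,\qquad\int_\Sigma\varphi\,\Phi m=\int q\,d\mu .
\]
Suppose that the conclusion fails. The admissible $\beta$ form a convex set. By separation, there is $\varphi$ with $\|\varphi\|=1$ such that $\int\beta\,d\nu-\int q\,d\mu\ge\delta$ for all of them. Taking the infimum over $\beta$, we obtain
\begin{equation}\label{eq:dual}
\nu\ge0,\qquad \Lambda_*T\nu(I_*)-\int q\,d\mu\ge\delta .
\end{equation}
Let $|\nu|$ be the total mass of $\nu$, and put $E=|\nu|+\delta$.

\emph{Step 2: the mass of $\nu$ controls $q$ near $\partial K$.} In the notation of Lemma~\ref{lem:lines}, $N_1(0)\le C|\nu|$. The curve $\{h_K=1/2\}$ is at distance at least $c$ from $\Sigma\cup K$. There $|q|$ is dominated by the adjoint solution in $D$ with data $|\varphi|$, and interior estimates give $N_1(1/2)\le C$. Hence, for $s\le4R$,
\[
N_1(s)\le CE^{1-2s}\le CE\,\delta^{-2s}\le CE,\qquad\int|q(s,\theta)|\,d\theta\le CsE .
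\]
Divide the circle into arcs $\mathcal J_j$ with centers $\theta_j$ and lengths in $[R/2,R]$. Put $S(\theta)=\sup_{Q_{2R}(\theta)}|q|$. By (B1) and bounded overlap,
\begin{equation}\label{eq:sum}
S(\theta_*)+\sum_jS(\theta_j)\le CR^{-2}\int_0^{4R}\!\!\int|q|\,d\theta\,ds\le CE .
\end{equation}

Let $V$ be the adjoint solution with $V=1$ on $\Sigma$ and $V=0$ on $\partial K$, and let $\nu_V$ be its flux. Since $\partial K$ is smooth, $d\nu=(q/V)\,d\nu_V$. Then (B2), (B3) and (B1) give
\begin{equation}\label{eq:loss}
\nu(I_*)\le CS(\theta_*)\frac{V(p_T(\theta_*))}{V(p_R(\theta_*))}\le C\lambda^\alpha E .
\end{equation}

\emph{Step 3: the measure $\mu$ is evenly spread.} We claim that there is a constant $\Lambda$ such that, for every arc $I$ with length in $[2\Lambda T,4\Lambda T]$,
\begin{equation}\label{eq:spread}
\int_{\widehat I}V\,d\mu\asymp T\nu_V(I),\qquad\widehat I=(0,T/4]\times I .
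\end{equation}
Let $\theta$ be the center of $I$, let $p=p_T(\theta)$, and let $G$ be the Green function of the cylinder. By \eqref{eq:retreat}, $\int G(p,\cdot)\,d\mu=m(p)\asymp T$.

The potential of the part of $\mu$ outside $\widehat I$ is a solution in $Q_{\Lambda T}(\theta)$. It vanishes on the bottom and lies between $0$ and $CT$. By (B1), its value at $p$ is at most $C\Lambda^{-\alpha}T$. Fixing $\Lambda$ large, we get $\int_{\widehat I}G(p,\cdot)\,d\mu\asymp T$.

Away from $p$, the function $G(p,\cdot)$ is a positive adjoint solution. By (B2), (B3) and Harnack's inequality, $G(p,\cdot)\asymp V/V(p)$ on $\widehat I$, and $V(p)\asymp\nu_V(I)$. This proves \eqref{eq:spread}.

\emph{Step 4: conclusion.} Assume $\lambda\le1/(8\Lambda)$, and subdivide each $\mathcal J_j$ into arcs $I$ as in Step~3. The $\nu_V$-mean of $q/V$ over $I$ is $\nu(I)/\nu_V(I)\ge0$. By (B2) and (B3),
\[
\frac qV\ge\frac{\nu(I)}{\nu_V(I)}-C\lambda^\alpha\frac{S(\theta_j)}{\nu_V(\mathcal J_j)}\qquad\text{on }\widehat I .
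\]
Integrate against $V\,d\mu$ and sum over all $I$. By \eqref{eq:spread} and \eqref{eq:sum},
\[
\int q\,d\mu\ge cT|\nu|-C\lambda^\alpha TE .
\]
Together with \eqref{eq:dual} and \eqref{eq:loss}, this gives
\[
\delta+cT|\nu|\le C\Lambda_*\lambda^\alpha T(|\nu|+\delta).
\]
Since $T\le1$, this is impossible once $C\Lambda_*\lambda^\alpha\le\min\{c,1/2\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:plane}(b)}

Apply Lemma~\ref{lem:retreat} with $t=h(x)$. Then $x$ has coordinates $(s_*,\theta_*)$ with $s_*\le T/2$, and $u_K(x)\le CT$. Let $\beta$ be given by Proposition~\ref{prop:approx}, and put
\[
W=u_K-H\beta,\qquad\omega'=K\cup\{W\le0\}.
\]
By (B4), $H\beta(x)\ge c\Lambda_*T$. By Harnack's inequality, $H\beta\ge c\Lambda_*u_K$ on $B_x$. We fix $\Lambda_*$ so large that $B_x\subset\omega'$. By Sard's theorem for $W/H1$, we may add an arbitrarily small positive constant to $\beta$ so that $0$ is a regular value of $W$. Then $\partial\omega'$ is smooth.

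We check that $\omega'\in\Oad$. For small $t$, we have $\|\Phi H\beta\|\le\|\Phi m\|+e^{-\lambda/T}\le CT$. Since $H\beta>0$, the Harnack and Hopf estimates give $H\beta\le CT$ in the collar of width $d_0$. There $u_K\ge u\ge c$, so $W>0$ for small $t$. By the maximum principle, every component of $\{W>0\}$ reaches $\Sigma$, so this set is connected. If $\omega'$ were disconnected, some open set in $D\setminus K$ would meet $\omega'$ and have $W>0$ on its boundary. That contradicts the minimum principle. Finally, $\diam\omega'\ge\diam K\ge d_0$.

Thus $u_{\omega'}=W$ outside $\omega'$. Since $W-u=m-H\beta$,
\[
\|g_{\omega'}-g_\omega\|=\|\Phi(H\beta-m)\|<e^{-\lambda/T}\le e^{-c/h(x)} .
\]
The last assertion of (b) follows from (a) and Lemma~\ref{lem:comp}. \qed

\section{Channels in arbitrary dimension}\label{sec:channel}

In the coordinates $(y,z)\in Y$, the operator $w^2L$ becomes an operator $\LL$ without zeroth-order term. Its ellipticity constants and all derivatives of its coefficients are bounded independently of $w$ and $n$.

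\subsection{Solutions with doubly exponential decay}

For $0<a\le1/2$ and $0<\eps\le1/100$, put $\tau(z)=a^{\cosh\eps z}$. Then
\begin{equation}\label{eq:slow}
\tau(z)^{1+3\eps}\le\tau(z')\le\tau(z)^{1-3\eps}\qquad\text{if }|z-z'|\le2 .
\end{equation}

\begin{lemma}\label{lem:weight}
There are $\eps$ and $C$, independent of $a$ and $n$, with the following property. Let $n'\le n-4$ and $Y'=\{|y|<3/2,\ |z|<n'\}$. If $|F|\le\tau^{18}$ in $Y'$, then $\LL v=F$ has a solution in $Y'$ with $\|\tau^{-8}v\|_{L^2(Y')}\le C$.
\end{lemma}

No boundary condition is imposed on $v$, and this is what permits the decay.

\begin{proof}
Let $\varphi\in C_c^\infty(Y')$. For integers $|j|\le n'+1$, put $\tau_j=\tau(j)$, $Y_j=Y\cap\{|z-j|<1\}$ and $Y_j^*=Y\cap\{|z-j|<2\}$. Set
\[
X=\|\tau^8\LL^*\varphi\|_{L^2},\qquad B=\max_j\tau_j^{16}\|\varphi\|_{L^2(Y_j)},
\]
and let $j$ realize the maximum. By \eqref{eq:slow},
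\[
\|\LL^*\varphi\|_{L^2(Y_j^*)}\le\tau_j^{-9}X,\qquad\|\varphi\|_{L^2(Y_j^*)}\le3\tau_j^{-16-48\eps}B .
\]
Since $\varphi$ vanishes for $|y|\ge3/2$, we can apply (E2) to $\LL^*$ in $Y_j^*$ with a ball on which $\varphi=0$. This gives
\[
B\le C\tau_j^{7\vartheta-48\eps}X^\vartheta(B+X)^{1-\vartheta}.
\]
With $\eps=\vartheta/100$, it follows that $B\le CX$. Since $|F|\le\tau_j^{17}$ on $Y_j\cap Y'$, we obtain
\[
\Bigl|\int F\varphi\Bigr|\le CB\sum_j\tau_j\le C\|\tau^8\LL^*\varphi\|_{L^2}.
\]
By the Hahn--Banach theorem, there is $v_0$ with $\|v_0\|_{L^2}\le C$ and $\int F\varphi=\int v_0\tau^8\LL^*\varphi$ for all $\varphi$. Take $v=\tau^8v_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:channel}}

Write $u=u_\omega$ and $u_1=u_{\omega_1}$. We glue these states in the middle of the channel, correct the error by Lemma~\ref{lem:weight}, and take the zero set of the result as the new wall. Throughout, $n$ is large.

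\emph{Step 1: the two states are close.} Let $\bar u(z)$ and $\bar u_1(z)$ be their maxima over the cross-section at $z$. Behind this section, $u\le\bar u(z)$. Apply the weak Harnack inequality to $\bar u(z)-u$, which equals $\bar u(z)$ for $|y|\ge1$. It gives $\bar u(z+1)\le(1-c)\bar u(z)$ for $z\le n-2$. The same holds for $u_1$. By the maximum principle in front of the section $n-1$,
\[
|u-u_1|\le\bar u(n-1)+\bar u_1(n-1)\le Ce^{-cn}\bigl(\bar u(0)+\bar u_1(0)\bigr)
\]
there. In particular, $\bar u_1(0)\le2\bar u(0)$.

For $|y|<1$ and $|z|\le n-1$, the boundary estimates for positive solutions give
\begin{equation}\label{eq:hopf}
u(y,z)\asymp(1-|y|)\,u(0,z),\qquad|D^ju(y,z)|\le C_ju(0,z),\qquad
\Bigl|\log\frac{u(0,z)}{u(0,0)}\Bigr|\le C_*|z| .
\end{equation}
The same estimates hold for $u_1$. Divide both states by $u(0,0)\le\max f$; it suffices to prove the theorem with this normalization. Then $|u-u_1|\le e^{-\gamma n}$ for $z\le n-1$, with a constant $\gamma>0$.

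Put $a=e^{-\gamma n/20}$ and $\Lambda=a^{-1/(4k)}$. Choose $n'=c_1n$, with a fixed $c_1\le1/2$ so small that $e^{C_*n'}\le\Lambda$. For $|z|\le n'$, both $u(0,z)$ and $u_1(0,z)$ lie between $c/\Lambda$ and $C\Lambda$.

\emph{Step 2: gluing.} Extend the states smoothly from $|y|\le1$ to $|y|<2$ by Seeley's linear extension operator in the radial variable \cite{Se}. Call the extensions $\tilde u$ and $\tilde u_1$. Let $\chi_1(z)$ increase smoothly from $0$ to $1$ on $[-1,1]$, and put $U=(1-\chi_1)\tilde u+\chi_1\tilde u_1$. Then $\LL U=F_0+F_1$, where
\[
F_0=[\LL,\chi_1](\tilde u_1-\tilde u),\qquad F_1=(1-\chi_1)\LL\tilde u+\chi_1\LL\tilde u_1 .
\]
The function $F_0$ is supported in $|z|\le1$, and Schauder estimates give $\|F_0\|_{C^k}\le Ca^{20}$. The function $F_1$ vanishes for $|y|\le1$, and $|D^jF_1|\le C_j\Lambda$ in $Y'$ for every $j$.

Let $\chi_2$ be a smooth function equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Set
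\[
F=F_0+\chi_2\Bigl(\frac{|y|-1}{\tau(z)}\Bigr)F_1 .
\]
Thus $F=\LL U$ for $|y|\le1+\tau$. By Taylor's formula at the wall, the derivatives of the second term up to order $k$ are bounded by $C_l\Lambda\tau^{l-2k}$ for every $l$. Taking $l=2k+20$, we obtain $|D^jF|\le C\tau^{19}\le\tau^{18}$ for $j\le k$.

Let $v$ be given by Lemma~\ref{lem:weight}. It is smooth, and interior estimates and \eqref{eq:slow} give
\begin{equation}\label{eq:v}
|D^jv|\le C\tau^7\qquad(j\le k,\ |y|\le5/4,\ |z|\le n'-1).
\end{equation}

\emph{Step 3: the new wall.} Let $\chi_3(z)$ be a smooth cutoff equal to $1$ for $|z|\le n'-3$ and to $0$ for $|z|\ge n'-2$. Put $W=U-\chi_3v$. Near the wall, write $U=(1-|y|)P$. By \eqref{eq:hopf}, $\|P\|_{C^k}\le C\Lambda$, and $P\ge c/\Lambda$ on the wall. Since $a\Lambda^2\to0$, the lower bound persists for $\bigl||y|-1\bigr|\le a$.

In the layer $\bigl||y|-1\bigr|\le\tau$, the equation $W=0$ reads
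\[
|y|-1=-\chi_3v/P .
\]
By \eqref{eq:v}, the right side and its derivatives up to order $k$ are bounded by $C\tau^7\Lambda^{2k+1}\le\tau^6$. The contraction principle and the implicit function theorem give a smooth solution $|y|=1+\eta$. It satisfies $|\eta|\le\tau^6$ and $\|\eta\|_{C^k}\le Ca^6\le e^{-cn}$, and $\eta=0$ for $|z|\ge n'-2$. This defines $\omega'$.

\emph{Step 4: the data.} Extend $W$ by $u$ in front of $Y'$ and by $u_1$ behind it. Then $W$ has the same boundary values as $u_{\omega'}$. It is a solution in $D\setminus\omega'$ except in the two slabs $n'-3\le|z|\le n'-2$. In these slabs,
\[
|\LL W|=\bigl|(1-\chi_3)F-[\LL,\chi_3]v\bigr|\le C\tau_*,\qquad\tau_*=\tau(n'-3)^7 .
\]
The maximum $E$ of $|u_{\omega'}-W|$ is therefore attained in one of the slabs. Extend $|u_{\omega'}-W|$ by zero. Near that slab, the function $E-|u_{\omega'}-W|\ge0$ is a supersolution up to a source bounded by $C\tau_*$. It equals $E$ for $|y|\ge3/2$ and vanishes at one point. The weak Harnack inequality gives $E\le C\tau_*$.

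Near $\Sigma$ we have $W=u$. The boundary gradient estimate now yields
\[
\|g_{\omega'}-g_\omega\|\le C\tau_*=Ca^{7\cosh(\eps(c_1n-3))}\le\exp(-e^{cn}).
\]
This completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

We adapt the chain-of-balls argument of \cite{ABRV}. Put $N=\dep(x)$, $\delta=\|g_{\omega'}-g_\omega\|$ and $v=u_\omega-u_{\omega'}$. We may assume $\delta<1$. Take a curve in the definition of $\dep(x)$ whose integral is at most $N$. At its initial point $y$, the ball $B_y$ misses $\omega'$, and the stability estimate for the Cauchy problem gives $|v|\le C\delta^{\vartheta}$ on that ball.

Now let $y$ be the first point of the curve for which $B_y$ meets $\omega'$, say at $y_0\in\partial B_y$. The function $v$ is a solution in the interior of this ball and of all earlier ones, and $|v|\le\max f$. For $0<\eps<1/2$, put $y_1=y_0+\eps(y-y_0)$. We reach $y$ by $CN$ applications of the three-spheres inequality, which is (E2) rescaled and combined with local boundedness. We then reach $y_1$ by $C\log(1/\eps)$ further applications inside $B_y$. Thus
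\[
|v(y_1)|\le C\delta^{\kappa},\qquad\kappa=\eps^Ce^{-CN}.
\]
Harnack's inequality in $\Omega$ gives $u_\omega(y_1)\ge e^{-CN}$, whereas (E1) gives $u_{\omega'}(y_1)\le C\eps^\alpha$. Take $\eps=e^{-C'N}$ with $C'$ large. Then $|v(y_1)|\ge\frac12e^{-CN}$, and so $\log(1/\delta)\le CN/\kappa\le e^{C''N}$. \qed

\section{Conclusion}\label{sec:concl}

For one positive input, the difficulty of recovering a concavity is already present in the data. For connected planar obstacles, with the true one satisfying Assumption~\ref{ass:geo}, the number of digits needed to certify a point is comparable to the reciprocal of its harmonic measure $h$, once $h$ is small. In every dimension, the number of digits needed to see behind a smooth tubular channel grows at least exponentially with its aspect ratio. By Proposition~\ref{prop:ccbm}, the CCBM cost obeys the same limits, with or without the state constraints of \cite{CAR}. An algorithm can improve the reconstruction within the visible region, but what it returns beyond that region reflects prior information or initialization.

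Our constants are not uniform in the size of the drift. We also leave open a sharp pointwise law in three dimensions, and the question of whether many inputs can overcome the doubly exponential barrier.

\end{document}
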